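\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Limits of LOOP: Leave-One-Out Covariate Adjustment after Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analyst of a randomized experiment would often like an algorithm to decide which covariates to adjust for. The LOOP estimator permits this. It imputes each participant's potential outcomes from a model fit to everyone else, and it is exactly unbiased for any model. However, model selection is discontinuous, and existing guarantees for leave-one-out confidence intervals require a stable fit. In this paper, we determine how much selection the LOOP interval can tolerate. For binary outcomes and penalized risk minimization over an arbitrary class of models, the interval is valid whenever the optimism of the fit, a measure of its degrees of freedom, is $o(\sqrt N)$. No stability, entropy or consistency condition is needed. This threshold is sharp, and it is the same threshold that applies when nothing is left out. The failure beyond it occurs for an ordinary procedure. When $q$ noise covariates are screened by significance tests, we find the limit law of the estimator for $q = o(N)$. It acquires a Poisson component at $q \asymp \sqrt N$. For larger $q$ and asymmetric outcomes the coverage tends to zero, although the estimator is unbiased, its imputations are consistent, and the same analysis without leaving out is valid.
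\end{abstract}

\section{Introduction}

The analysis of a randomized trial is usually fixed before the outcomes are seen, at a time when nobody knows which covariates will matter. One way around this difficulty is to fix an algorithm and let it choose. Wu and Gagnon-Bartsch \cite{Wu}, building on Aronow and Middleton \cite{Aronow}, propose the LOOP estimator for this purpose. Each participant's potential outcomes are imputed by an algorithm that has not seen that participant's assignment or outcome, and so the estimate is unbiased whatever the algorithm does.

Unbiasedness does not justify a confidence interval. The variance of the LOOP estimator includes the covariances between the participants' individual estimates, and the usual standard error omits them. Wu and Gagnon-Bartsch give conditions under which the omission is harmless for imputations that are polynomials of bounded degree in the assignments. They also give a parity example, which they regard as pathological, in which it is not. They suggest that inference remains valid after automatic model selection. We ask when this is true.

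There is a well developed theory for the alternatives to leaving one out. If nothing is left out, one restricts the sparsity of the model, as in Bloniarz et al.\ \cite{Bloniarz}, or its entropy, as in Guo and Basse \cite{Guo}. If a fixed fraction of the sample is left out, consistency of the imputations is enough \cite{Wager,Chernozhukov,Su,Lu}. Li and Zhao \cite{Li} instead impute each participant from the earlier participants only. Both of the latter approaches give up a constant share of the training data.

Less is known about leaving one out. Abadie et al.\ \cite{Abadie} study leave-one-out regression adjustment. Results for general algorithms, such as those of Bayle et al.\ \cite{Bayle} and Chen, Syrgkanis and Austern \cite{Chen}, assume that a single observation has little effect on the fit in mean square. Under regularity conditions, Velez \cite{Velez} and O'Connell and Speiser \cite{OConnell} find that leaving one out is the best choice of folds for debiased machine learning and for cross validation, respectively. On the other hand, Breiman \cite{Breiman} emphasizes that subset selection is unstable, and Tibshirani \cite{Tibshirani} shows that its discontinuities carry degrees of freedom. Nachum, Urbanke and Weinberger \cite{Nachum} use the majority rule to bound the error of cross validation from below, and Berman, Zhang and Zhao \cite{Berman} show that cross-fitting understates the variance when two treatments are tied. In these last two examples the fit does not converge. In the examples we give, it does.

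Our results are as follows.
(1) For every penalized risk minimizer with binary outcomes, the LOOP estimator is within a constant times $\Omega/N$, in expected absolute value, of a sum of independent terms. Here $\Omega$ is the optimism of the fit. The LOOP interval is therefore valid when $\Omega = o(\sqrt N)$, even in cases where the omitted covariances dominate the variance. A version for least squares covers continuous outcomes.
(2) The rate $\sqrt N$ cannot be improved. Above it, we also find the largest safe number of folds.
(3) For significance screening of noise covariates, we find the limit law on both sides of the threshold and at the threshold itself. In this example, leaving one out is the cause of the failure.

Section \ref{motivation} explains informally where $\sqrt N$ comes from, and Section \ref{model} sets up the model. We prove validity below the threshold in Section \ref{valid} and sharpness in Section \ref{sharp}. Section \ref{screening} treats screening. Section \ref{discussion} discusses the scope of the results. The longer calculations are in the appendix.

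\section{Motivation} \label{motivation}

The LOOP estimator was devised for a pay for success contract, under which a service provider is paid according to the estimated effect, and only if that estimate is statistically significant \cite{Wu}. The parties to such a contract have a stake in the whole distribution of the estimator, and not only in its mean.

The following heuristic shows how selection can change that distribution. Suppose a covariate enters the imputation model when its test statistic exceeds a cutoff. Dropping one participant moves the statistic by about $N^{-1/2}$. Usually, then, all $N$ leave-one-out fits make the same decision. However, with probability of order $N^{-1/2}$ the statistic lands so close to the cutoff that the fits disagree. Whether the covariate is used to impute participant $i$ is then determined by participant $i$'s own data, through their omission. A constant fraction of the imputations move at once, each by about $N^{-1/2}$, and these movements need not cancel. The estimate jumps by an amount comparable to its standard error.

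A single decision rarely produces such a jump, but about $\sqrt N$ decisions will. We show below that this account is accurate for screening. We also show that no risk minimizer, however erratic, can break the interval with fewer degrees of freedom.

\section{The LOOP Estimator with a Fitted Model} \label{model}

\subsection{Model and Notation}

We use the notation of \cite{Wu}. Participant $i \in \{1,\dots,N\}$ has fixed potential outcomes $t_i$ and $c_i$ and a vector $Z_i$ of $q$ covariates. The assignments $T_i$ are independent with $P(T_i = 1) = p \in (0,1)$, and we observe $Y_i = T_it_i + (1-T_i)c_i$. The treatment and control groups are $\cT$ and $\cC$, and $n = |\cT|$. Let
\[
U_i = \frac{T_i - p}{p(1-p)}, \qquad m_i = (1-p)t_i + pc_i, \qquad \bar\tau = \frac1N\sum_{i=1}^N (t_i - c_i).
\]
Given imputations $\hat t_i$ and $\hat c_i$ that do not depend on $T_i$, put $\hat m_i = (1-p)\hat t_i + p\hat c_i$. The LOOP estimator is
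\begin{equation}
\hat\tau = \frac1N\sum_{i=1}^N (Y_i - \hat m_i)U_i = \bar\tau + \frac1N\sum_{i=1}^N (m_i - \hat m_i)U_i, \label{loop}
\end{equation}
and it is unbiased. The \textit{LOOP interval} is $\hat\tau \pm z_{1-\alpha/2}\hat V^{1/2}$, where
\begin{equation}
\hat V = \frac1N\left[\frac{1-p}{p}\hat M_t + \frac{p}{1-p}\hat M_c + 2\sqrt{\hat M_t\hat M_c}\right]. \label{vhat}
\end{equation}
Here $\hat M_t$ is the mean of $(t_i - \hat t_i)^2$ over $\cT$, and $\hat M_c$ is the mean of $(c_i - \hat c_i)^2$ over $\cC$.

We compare $\hat\tau$ with the quantity $\hat\tau^*$ obtained by replacing each $\hat m_i$ in (\ref{loop}) by the constant $\E\hat m_i$. This is a sum of independent terms, and
\begin{equation}
\hat\tau - \hat\tau^* = -\frac{(1-p)R_t + pR_c}{N}, \qquad R_t = \sum_i (\hat t_i - \E\hat t_i)U_i, \qquad R_c = \sum_i (\hat c_i - \E\hat c_i)U_i. \label{remainder}
\end{equation}
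We write $\|\cdot\|$ for the Euclidean norm on $\mathbb{R}^N$. We will use the fact that, for any function $x$ of the assignments,
\begin{equation}
\E(xU_i) = \E\left(x|_{T_i=1} - x|_{T_i=0}\right). \label{parts}
\end{equation}

\subsection{Risk Minimization and Optimism}

We identify a model with its vector $f \in \mathbb{R}^N$ of predictions for the $N$ participants. The two arms are fit separately. We describe the treatment arm; every statement also holds for the control arm, with $p$ and $1-p$ interchanged.

\begin{assumption} \label{erm}
There are a class $\cF \subset \mathbb{R}^N$, a real-valued loss $\ell$ and a real-valued penalty such that the fit to each training set $S$ satisfies
\[
\hat f(S) \in \operatorname*{arg\,min}_{f \in \cF}\left\{\sum_{i \in S}\ell(t_i, f_i) + \pen(f)\right\},
\]
and the imputations are $\hat t_i = \hat f_i(\cT\setminus i)$.
\end{assumption}

The class and the penalty may depend on all of the covariates, but not on $S$. Ties may be broken in any way that uses only the covariates and the data in $S$. Examples include best subset logistic regression with an AIC penalty, the best tree with a penalty on its size, and a globally optimal neural network.

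Define
\[
o_i = \ell\big(t_i, \hat f_i(\cT\setminus i)\big) - \ell\big(t_i, \hat f_i(\cT\cup i)\big),
\]
which does not depend on $T_i$. Each of the two fits is at least as good as the other on its own training set, and adding these two inequalities gives $o_i \ge 0$. (This observation is used by Mukherjee et al.\ \cite{Mukherjee}.) Borrowing a term from Efron \cite{Efron}, we define the \textit{optimism} to be
\begin{equation}
\Omega_t = \E\sum_{i \in \cT}o_i = \sum_{i=1}^N \Omega_{t,i}, \qquad \Omega_{t,i} = p\,\E o_i.
\end{equation}
This is the expected amount by which the total leave-one-out loss exceeds the total training loss.

The optimism plays the role of the number of parameters, including those spent on search. For example, suppose that $\cF$ has $M$ members, and let $x(f)$ be the vector of differences between the losses of a fixed reference model and those of $f$. By (\ref{parts}), $(1-p)\Omega_t = \E\sum_i (T_i-p)x_i(\hat f(\cT))$. Hoeffding's lemma bounds this by $\theta^{-1}\log M + \theta\,\E\|x(\hat f(\cT))\|^2/8$ for every $\theta > 0$. Thus $\Omega_t = O(\log M)$ whenever the losses converge in mean square at the usual rate $(\log M)/N$.

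\section{Imputing with Any Risk Minimizer:\\ LOOP is Valid below $\sqrt N$} \label{valid}

\subsection{Bounding the Remainder}

Let $v_i = \Var(\hat t_i)$ and $r_i = t_i - \E\hat t_i$.

\begin{theorem} \label{main}
Under Assumption \ref{erm}, the following hold for every $N$ and every set of potential outcomes and covariates.
\begin{enumerate}
\item[(a)] Suppose that $|f_i - f_i'| \le L\,|\ell(t_i,f_i) - \ell(t_i,f_i')|$ for all $i$ and all $f, f' \in \cF$. Then
\[
\E|R_t| \le \frac{10L\,\Omega_t}{p} \qquad\text{and}\qquad \E\|\hat t - \E\hat t\| \le \frac{14L\,\Omega_t}{p}.
\]
\item[(b)] Suppose that $\ell$ is squared error. Then
\[
\E|R_t| \le \frac{10}{p}\sum_i \min\left\{\frac{\Omega_{t,i} + v_i}{|r_i|},\ \sqrt{v_i}\right\} + \sqrt{\frac{\sum_i v_i}{p(1-p)}},
\]
where the minimum is read as $\sqrt{v_i}$ when $r_i = 0$.
\item[(c)] Suppose that $\cF$, the functions $\ell(t_i,\cdot)$, and the function $\pen(f) - \kappa\|f\|^2$ are convex, for some $\kappa > 0$. Then
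\[
\E R_t^2 \le \frac{\Omega_t}{\kappa p(1-p)} \qquad\text{and}\qquad \sum_i v_i \le \frac{\Omega_t}{2\kappa}.
\]
\end{enumerate}
\end{theorem}

Part (a) is the main result. For binary outcomes, its hypothesis holds with $L = 1$ for the negative log likelihood and any $\cF \subset (0,1)^N$. It holds with $L = 1/(2\delta)$ for squared error and any $\cF \subset [\delta,1-\delta]^N$. Nothing else is required of the class. In particular, we do not assume that the imputations converge; the second inequality shows that small optimism forces them to concentrate. Part (b) extends the argument to continuous outcomes. Part (c) is a standard stability argument in the style of Bousquet and Elisseeff \cite{Bousquet}, and we include it for contrast. We prove (b) and (c) in Appendices \ref{ls} and \ref{convex}.

Under the hypothesis of (a), $f_i$ is an $L$-Lipschitz function of $\ell(t_i,f_i)$, and such a function extends to the real line with the same constant. Part (a) is therefore a special case of the following lemma.

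\begin{lemma} \label{key}
Under Assumption \ref{erm}, let $x_i$ be any $1$-Lipschitz function of $\ell(t_i,\hat t_i)$, where the function may depend on $i$. Then
\[
\E\left|\sum_i (T_i - p)(x_i - \E x_i)\right| \le 10(1-p)\Omega_t \qquad\text{and}\qquad \E\|x - \E x\| \le \frac{14\,\Omega_t}{p}.
\]
\end{lemma}

The idea is that the optimism is exactly the expected maximum of a penalized random process, similar to the offset complexities of Liang, Rakhlin and Sridharan \cite{Liang}. A one-sided form of the contraction principle \cite{Ledoux} transfers this bound from the losses to the $x_i$. Leaving out can then only decrease the sum, and it leaves a sum with mean zero, so a bound on one side is enough.

\begin{proof}
Only finitely many fits occur, so we may discard the rest of $\cF$ and assume that it is finite. Write $\epsilon_i = T_i - p$, $g_i(f) = -\ell(t_i,f_i)$, $\hat f = \hat f(\cT)$ and $\omega = (1-p)\Omega_t$. We have $x_i = \psi_i(g_i(\hat f(\cT\setminus i)))$ for some $1$-Lipschitz functions $\psi_i$.

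\textit{Step 1: the optimism is an expected maximum.} Let $Q(f)$ equal $\pen(f) - p\sum_i g_i(f)$ plus the constant that makes $\E Q(\hat f) = 0$. Then $\hat f$ maximizes $\sum_i \epsilon_ig_i(f) - Q(f)$. By (\ref{parts}),
\begin{equation}
\E\max_f\left\{\sum_i \epsilon_ig_i(f) - Q(f)\right\} = \E\sum_i \epsilon_ig_i(\hat f) = p(1-p)\sum_i \E o_i = \omega. \label{expmax}
\end{equation}
Comparing the maximum with its value at a fixed $f$ gives
\begin{equation}
Q(f) + \omega \ge 0 \quad\text{for all } f \in \cF. \label{qlower}
\end{equation}

\textit{Step 2: contraction.} In Steps 2--4 we assume that every $\psi_i$ is nondecreasing. Define
\[
h_i(f) = \psi_i(g_i(f)) - \E\psi_i(g_i(\hat f)), \qquad \Phi = \max_f\left\{\sum_i \epsilon_ih_i(f) - Q(f)\right\}.
\]
We claim that
\begin{equation}
\Phi \ge 0 \qquad\text{and}\qquad \E\Phi \le \omega. \label{phi}
\end{equation}
For the first claim, average the expression in braces over $f$ drawn as an independent copy of $\hat f$. The average is zero.

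For the second claim, the centering constants may be dropped because $\E\epsilon_i = 0$. We replace $\psi_i(g_i)$ by $g_i$ one coordinate at a time, conditioning on the other coordinates. By (\ref{expmax}), it suffices to show that for any function $A$ on $\cF$,
\begin{equation}
\E\max_f\{\epsilon_i\psi_i(g_i(f)) + A(f)\} \le \E\max_f\{\epsilon_ig_i(f) + A(f)\}. \label{contraction}
\end{equation}
Let $f$ and $f'$ attain the maximum on the left when $T_i = 1$ and $T_i = 0$, respectively. The left side equals
\[
p(1-p)\left[\psi_i(g_i(f)) - \psi_i(g_i(f'))\right] + pA(f) + (1-p)A(f').
\]
If $g_i(f) \ge g_i(f')$, the bracket is at most $g_i(f) - g_i(f')$, and (\ref{contraction}) follows by using the same $f$ and $f'$ on the right. Otherwise the bracket is at most zero. The left side is then at most $\max A$, which is at most the right side because $\E\epsilon_i = 0$. This proves (\ref{phi}).

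\textit{Step 3: leaving one out.} Let $W = \sum_i \epsilon_ih_i(\hat f(\cT\setminus i))$. The $i$-th fit does not depend on $T_i$, so $\E W = 0$. If $T_i = 0$, then $\hat f(\cT\setminus i) = \hat f$. If $T_i = 1$, then $\epsilon_i > 0$, and $h_i(\hat f(\cT\setminus i)) \le h_i(\hat f)$ because $o_i \ge 0$. Hence
\[
W \le \sum_i \epsilon_ih_i(\hat f) \le \Phi + Q(\hat f) + \omega.
\]
By (\ref{qlower}) and (\ref{phi}), the right side is nonnegative and has mean at most $2\omega$. Therefore
\begin{equation}
\E|W| = 2\,\E\max(W,0) \le 4\omega. \label{wbound}
\end{equation}

\textit{Step 4: the norm.} For a fixed $f$, the same argument gives $\E|\sum_i \epsilon_ih_i(f)| \le 4\omega + 2Q(f)$. Khintchine's inequality \cite{Szarek} states that $\E|\sum_i s_ia_i| \ge \|a\|/\sqrt2$ for independent uniform signs $s_i$. Let $T'$ be an independent copy of $T$. Applying Khintchine's inequality given the $|T_i - T_i'|$, and then Jensen's inequality,
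\[
\E\left|\sum_i \epsilon_ih_i(f)\right| \ge \frac12\,\E\left|\sum_i (T_i - T_i')h_i(f)\right| \ge \frac{p(1-p)}{\sqrt2}\,\|h(f)\|.
\]
We combine the two bounds and average over the distribution of $\hat f$ to obtain
\begin{equation}
\E\|h(\hat f)\| \le 4\sqrt2\,\Omega_t/p. \label{hbound}
\end{equation}

\textit{Step 5: general $\psi_i$.} Any $1$-Lipschitz $\psi$ is the difference of the nondecreasing $1$-Lipschitz functions $(y + \psi(y))/2$ and $(y - \psi(y))/2$. With $\tilde x_i = \psi_i(g_i(\hat f))$, inequalities (\ref{wbound}) and (\ref{hbound}) give
\[
\E\left|\sum_i \epsilon_i(x_i - \E\tilde x_i)\right| \le 8\omega, \qquad \E\|\tilde x - \E\tilde x\| \le 8\sqrt2\,\Omega_t/p.
\]
Finally, $|\tilde x_i - x_i| \le T_io_i$, so $\sum_i\E|\tilde x_i - x_i| \le \Omega_t$. Replacing $\tilde x$ by $x$ therefore adds at most $2p(1-p)\Omega_t \le 2\omega$ to the first bound and at most $2\Omega_t$ to the second.
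\end{proof}

\subsection{Confidence Intervals}

\begin{corollary} \label{coverage}
Fix $p$ and let $N \to \infty$. Suppose that the potential outcomes and imputations are uniformly bounded, and that $N^{-1}\sum_i[(t_i - \E\hat t_i)^2 + (c_i - \E\hat c_i)^2]$ is bounded away from zero. Suppose that each arm satisfies the hypotheses of one part of Theorem \ref{main}, together with the matching condition below:
\begin{enumerate}
\item[(a)] $L\,\Omega_t = o(\sqrt N)$;
\item[(b)] $\max_i(\Omega_{t,i} + v_i) \le D/N$ with $1 \le D = o(\sqrt N/\log N)$, and $\#\{i : |r_i| \le u\} \le CNu$ for a constant $C$ and all $u \ge N^{-1/2}$;
\item[(c)] $\Omega_t = o(\kappa N)$.
\end{enumerate}
Then $\sqrt N(\hat\tau - \hat\tau^*) \to 0$ in probability, and the LOOP interval has asymptotic coverage at least $1-\alpha$.
\end{corollary}

\begin{proof}
In case (b), the participants with $|r_i| \le \sqrt{D/N}$ contribute at most $CD$ to the sum of minima in Theorem \ref{main}. Each dyadic range of $|r_i|$ between $\sqrt{D/N}$ and $1$ contributes $O(D)$, as do the participants with $|r_i| > 1$. Thus $\E|R_t| = O(D\log N)$.

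In all three cases, then, $R_t = o_P(\sqrt N)$ and $\|\hat t - \E\hat t\| = o_P(\sqrt N)$, and likewise for the control arm. The first conclusion follows from (\ref{remainder}). By the law of large numbers we also have $\hat M_t - M_t^* \to 0$ in probability, where $M_t^* = N^{-1}\sum_i r_i^2$, and similarly for $\hat M_c$. By the Cauchy--Schwarz inequality,
\[
N\Var(\hat\tau^*) = \frac{\sum_i (m_i - \E\hat m_i)^2}{Np(1-p)} \le \frac{1-p}{p}M_t^* + \frac{p}{1-p}M_c^* + 2\sqrt{M_t^*M_c^*}.
\]
Consider any subsequence along which both sides converge. Since $\hat\tau^*$ has bounded independent summands, $\sqrt N(\hat\tau^* - \bar\tau)$ has a centered, possibly degenerate, normal limit. Its variance is at most the limit of $N\hat V$, which is positive.
\end{proof}

Under the hypothesis of Theorem \ref{main}(a), the full-sample imputations $\hat f_i(\cT)$ differ from the $\hat t_i$ by at most $LT_io_i$. The estimator that leaves nothing out is therefore also valid in case (a) of the corollary. We might hope that leaving one out extends this range, as case (c) shows it does for strongly convex fits. We now show that in general it does not.

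\section{Sharpness and the Number of Folds} \label{sharp}

We consider $K$-fold cross-fitting along with the LOOP estimator. Participant $i$ is placed in fold $i \bmod K$, and the whole of that fold is left out when $t_i$ and $c_i$ are imputed. The estimator and interval are still given by (\ref{loop}) and (\ref{vhat}), and LOOP is the case $K = N$. The terms of $R_t$ within a fold are uncorrelated, which gives the familiar bound
\begin{equation}
\E R_t^2 \le \frac{K}{p(1-p)}\sum_i v_i. \label{kfold}
\end{equation}
If $\sum_i v_i = O(D)$, cross-fitting is thus valid for any algorithm when $KD = o(N)$.

\begin{theorem} \label{lower}
Let $p = 1/2$, and let $\ell$ be the binary negative log likelihood or squared error. Let $D \le N/2$ and $K \le N$ be any sequences such that
\[
D\min(D,K)/N \to \infty.
\]
Then there are binary potential outcomes, and risk minimizers with predictions in $[1/4,3/4]$, with the following properties. In both arms the optimism and $\sum_i v_i$ are $O(D)$. The $K$-fold estimator satisfies $\sqrt N|\hat\tau - \bar\tau| \to \infty$ in probability, and the coverage of its interval tends to zero.
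\end{theorem}

Taking $K = N$ shows that the rate in Corollary \ref{coverage}(a) is sharp. For $D \gg \sqrt N$, the theorem also shows that the condition $K = o(N/D)$ from (\ref{kfold}) is sharp. The construction adapts the coding strategy for the hat puzzle \cite{Ebert}; the point is that a risk minimizer can carry out such a strategy.

\begin{proof}
Set $t_i = c_i = 1$ for all $i$, and let the control class contain only the constant prediction $1/2$. Put
\[
b = \left\lfloor\sqrt{(N/D)\min(D,K)}\right\rfloor, \qquad d = \lfloor\log_2(N/D)\rfloor, \qquad \pi = 2^{-d}.
\]
Then $N/D \ll b \ll \min(D,K)$ and $D/N \le \pi < 2D/N$. For large $N$ we also have $b \ge 2^d \ge 2d$.

Divide the participants into $\lfloor N/b\rfloor$ consecutive blocks of size $b$, and predict $1/2$ for any who are left over. Divide each block into $d$ groups of size at least two. Let $\cE$ be the family of subsets of the block that meet every group in an even number of participants. This family contains a fraction $\pi$ of all subsets, each participant belongs to half of its members, and no two members differ in exactly one participant.

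The treatment class is a product over blocks, and its penalty is a sum over blocks. On each block we allow a null model, which predicts $1/2$ and has penalty zero. For each $E \in \cE$ we also allow a model that predicts $3/4$ on $E$ and $1/4$ on the rest of the block. Let
\[
A = \ell(1,\tfrac12) - \ell(1,\tfrac34), \qquad A' = \ell(1,\tfrac14) - \ell(1,\tfrac12),
\]
and give this model the penalty $A|E| - \delta$, where $0 < \delta < \min(A,A')$. If $S$ is the part of the training set in the block, the criterion for this model exceeds that for the null model by
\[
A\,|E\setminus S| + A'\,|S\setminus E| - \delta.
\]
The minimizer is therefore the model with $E = S$ if $S \in \cE$, and the null model otherwise.

Since $b \le K$, the members of a block lie in different folds, so the $K$-fold and leave-one-out imputations coincide. For $i$ in block $B$,
\[
\hat t_i = \tfrac12 - \tfrac14\,\mathbf{1}\{(\cT\cap B)\setminus i \in \cE\}.
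\]
The events $(\cT\cap B)\setminus i \in \cE$ and $(\cT\cap B)\cup i \in \cE$ each have probability $\pi$. Hence $v_i \le \pi/16$ and $\E o_i = (A + A')\pi$, which gives the two $O(D)$ bounds.

Let $W_B = \sum_{i \in B}(\hat t_i - \frac12)U_i$. These variables are independent, have mean zero, and satisfy $|W_B| \le b/2$. When $\cT\cap B \in \cE$, the value of $W_B$ is half the number of controls in $B$, and so its conditional mean is $b/4$. Thus $\E W_B^2 \ge \pi b^2/16$, and
\[
\sigma^2 = \sum_B \E W_B^2 \ge Db/32.
\]
It follows that $\sigma^2/N \to \infty$ and $b/\sigma \to 0$. By Lindeberg's theorem, $\sum_B W_B/\sigma$ is asymptotically standard normal. By (\ref{loop}),
\[
\hat\tau - \bar\tau = \frac{1}{2N}\left(\sum_i U_i - \sum_B W_B\right),
\]
and so $\sqrt N|\hat\tau - \bar\tau| \to \infty$ in probability. Since $N\hat V$ is bounded, the coverage tends to zero.
\end{proof}

The same construction shows why Theorem \ref{main}(a) is stated for the first absolute moment. Take $K = N$, a single block of size $N$, and $D = N^{1/4}$. Then $N\Var(\hat\tau)$ is at least of order $N^{1/4}$, so the omitted covariances dominate the variance. Nonetheless, the interval is valid by Corollary \ref{coverage}. The corollary therefore cannot be obtained by showing that the covariances are negligible.

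\section{Imputing after Significance Screening:\\ LOOP Fails above $\sqrt N$} \label{screening}

The class in Theorem \ref{lower} was designed to fail. We now find the same threshold for a familiar procedure, in the benign situation where the covariates are pure noise.

\subsection{The Procedure}

Consider a training set $S$ from one arm, with outcome mean $\bar Y$ and covariate means $\bar Z_j$. Let $s^2 = \sum_{l \in S}(Y_l - \bar Y)^2$. For standardized covariates, the statistic for testing the association of covariate $j$ with the outcome is
\[
G_j = \frac1s\sum_{l \in S}(Y_l - \bar Y)Z_{lj}.
\]
For participant $i$ we predict
\begin{equation}
\bar Y + \sum_{j=1}^q \hat\beta_j(Z_{ij} - \bar Z_j), \qquad \hat\beta_j = \frac{s}{|S|}\,\eta(G_j). \label{screen}
\end{equation}
(We set $\hat\beta = 0$ if $s = 0$, and predict zero if $S$ is empty.) The imputations $\hat t_i$ and $\hat c_i$ use $S = \cT\setminus i$ and $S = \cC\setminus i$, so $\hat\tau$ is exactly unbiased.

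The choice $\eta(x) = x$ keeps every marginal slope. The choice $\eta(x) = x\,\mathbf{1}\{|x| > \lambda\}$ keeps only the significant ones, which is the form that subset selection takes for orthogonal covariates. Soft thresholding, which is the corresponding form of the lasso, is continuous. To cover all of these, we suppose that, except at finitely many points,
\[
\eta(x) = \eta_0(x) + \sum_k J_k\mathbf{1}\{x > \lambda_k\},
\]
where $\eta_0$ is Lipschitz and there are finitely many jumps $J_k \ne 0$, at distinct points $\lambda_k$.

\begin{assumption} \label{noise}
The potential outcomes are uniformly bounded. Their empirical distribution converges to that of a pair $(t,c)$ with standard deviations $\sigma_t,\sigma_c > 0$. The $Z_{ij}$ are independent standard normal variables drawn before the randomization, and $q = o(N)$. The function $\eta$ and the probability $p$ are fixed.
\end{assumption}

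\subsection{The Limit Law}

Let $\phi$ be the standard normal density, and let $w_t$ and $w_c$ be $t$ and $c$ standardized to mean zero and variance one. We interpret $\sign(w)\phi(u/w)$ as zero when $w = 0$, and define
\[
H_t(u) = \frac{(1-p)\sigma_t}{\sqrt p}\,\E\left[\sign(w_t)\,\phi\!\left(\frac{u}{w_t}\right)\right], \qquad
H_c(u) = -\frac{p\,\sigma_c}{\sqrt{1-p}}\,\E\left[\sign(w_c)\,\phi\!\left(\frac{u}{w_c}\right)\right].
\]
With $p_t = p$ and $p_c = 1-p$, let
\begin{equation}
\Gamma = \sum_k J_k^2\,\phi(\lambda_k)\sum_{a \in \{t,c\}}\frac{1}{\sqrt{p_a}}\int_{-\infty}^{\infty} H_a(u)^2\,du, \qquad v = \frac{\Var[(1-p)t + pc]}{p(1-p)}.
\end{equation}
Here $v$ is the asymptotic variance of the simple difference estimator $\hat\tau_{sd}$. In the next theorem, all distributions and coverage probabilities refer to the randomization with the covariates held fixed, and they converge in probability over the draw of the covariates.

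\begin{theorem} \label{limit}
Under Assumption \ref{noise}, the following hold.
\begin{enumerate}
\item[(a)] If $\eta$ is continuous, or if $q/\sqrt N \to 0$, then $\sqrt N(\hat\tau - \bar\tau) \Rightarrow \mathcal{N}(0,v)$.
\item[(b)] If $q/\sqrt N \to \rho \in (0,\infty)$, then
\[
\sqrt N(\hat\tau - \bar\tau) \Rightarrow \mathcal{N}(0,v) + \sum_{a \in \{t,c\}}\sum_k\sum_{u \in \Pi_{ak}}J_kH_a(u).
\]
Here $\Pi_{ak}$ is a Poisson process on the real line with rate $\rho\,\phi(\lambda_k)/\sqrt{p_a}$, and these processes and the normal term are independent. The Poisson term has mean zero and variance $\rho\Gamma$.
\item[(c)] If $q/\sqrt N \to \infty$ and $\Gamma > 0$, then $N^{3/4}q^{-1/2}(\hat\tau - \bar\tau) \Rightarrow \mathcal{N}(0,\Gamma)$, and the coverage of the LOOP interval tends to zero.
\end{enumerate}
We have $\Gamma > 0$ if and only if $\eta$ has a jump and at least one of $t$ and $c$ is not symmetric about its mean. In all cases, the mean squared differences between the imputations and the constants $\E t$ and $\E c$ tend to zero in probability. In all cases, the estimator that uses the full-sample fits, leaving nothing out, has the limit in (a).
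\end{theorem}

The proof is in Appendix \ref{limitproof}. Each Poisson point is a covariate whose statistic falls within $O(N^{-1/2})$ of a cutoff, as described in Section \ref{motivation}.

Part (c) applies to any binary outcome whose mean is not $1/2$, even if the treatment has no effect on anyone. In that regime, screening out noise covariates is infinitely less efficient than keeping all of them or using none, and the standard error gives no warning. The constant can be small, however. With $p = 1/2$, a cutoff of $1.96$, no treatment effect and a binary outcome with mean $0.2$, the formula gives $\Gamma/v \approx 0.008$. The effect is thus mainly a concern for very large experiments with many covariates.

\section{Discussion} \label{discussion}

Leaving one out removes the bias of any imputation method, but what it does for inference depends on the method. For strongly convex fits, it gives valid intervals up to $o(N)$ degrees of freedom. For general risk minimizers, it gives valid intervals up to $o(\sqrt N)$ and no further, and in that range leaving out was not needed. An analyst who wants discontinuous selection with $D \gg \sqrt N$ degrees of freedom should use $o(N/D)$ folds, and an analyst who wants to leave one out should prefer a convex fit.

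Our results have several limits. Theorem \ref{main} concerns exact minimizers, fit separately in each arm under Bernoulli assignment. It does not cover greedy search, penalties tuned by cross validation, or random forests, and our counterexamples do not apply to random forests either. For continuous outcomes and nonconvex least squares, we lose a logarithmic factor and need the conditions in Corollary \ref{coverage}(b). Theorem \ref{limit} uses Gaussian covariates and marginal slopes. Finally, $\sum_{i \in \cT}o_i$ is observable and is unbiased for $\Omega_t$, but its mean can be carried by rare assignments, so a small observed value does not certify that the optimism is small.

\appendix

\section{Least Squares with Continuous Outcomes} \label{ls}

We prove Theorem \ref{main}(b). Let $e_i = \hat t_i - \E\hat t_i$, so that the leave-one-out loss is $(r_i - e_i)^2$. Let $I$ be the set of $i$ for which $r_i \ne 0$ and the first term attains the minimum. For $i \in I$, let $x_i$ be
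\[
r_i - \sign(r_i)\,|r_i - e_i|
\]
truncated to the interval $[-|r_i|/2,\ |r_i|/2]$. This is a Lipschitz function of the loss with constant $L_i = 1/|r_i|$, because $|r_i - e_i| \ge |r_i|/2$ wherever the truncation is inactive. Also, $x_i = e_i$ when $|e_i| \le |r_i|/2$, and $|x_i| \le |e_i|$ always. Thus $\E|e_i - x_i| \le 4v_i/|r_i|$. Since $\E|U_i| = 2$ and $U_i$ is independent of $e_i$,
\begin{equation}
\E\left|R_t - \sum_{i \in I}x_iU_i\right| \le \sum_{i \in I}\frac{8v_i}{|r_i|} + 2\sum_{i \notin I}\sqrt{v_i}. \label{ls1}
\end{equation}

For $u > 0$, let $B_u = \{i \in I : L_i > u\}$, and let $\E_u$ denote expectation given the assignments outside $B_u$. Given those assignments, the fit is a risk minimizer on $B_u$, with the losses of the other treated participants absorbed into the penalty. Applying Lemma \ref{key} conditionally,
\[
\E\left|\sum_{i \in B_u}\frac{x_i - \E_ux_i}{L_i}\,U_i\right| \le \frac{10}{p}\sum_{i \in B_u}\Omega_{t,i}.
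\]
We integrate over $u$. With $\bar x_i = L_i^{-1}\int_0^{L_i}\E_ux_i\,du$, this gives
\begin{equation}
\E\left|\sum_{i \in I}(x_i - \bar x_i)U_i\right| \le \frac{10}{p}\sum_{i \in I}\frac{\Omega_{t,i}}{|r_i|}. \label{ls2}
\end{equation}
Now $\bar x_i$ depends only on the $T_j$ with $j \notin I$ or $L_j < L_i$. When $I$ is ordered by increasing $L_i$, the terms $\bar x_iU_i$ are therefore martingale differences. By Jensen's inequality $\E\bar x_i^2 \le \E x_i^2 \le v_i$, and so
\begin{equation}
\E\left(\sum_{i \in I}\bar x_iU_i\right)^2 \le \frac{\sum_i v_i}{p(1-p)}. \label{ls3}
\end{equation}
Combining (\ref{ls1}), (\ref{ls2}) and (\ref{ls3}) proves the claim.

\section{Strongly Convex Fits} \label{convex}

We prove Theorem \ref{main}(c). The criterion at any $f \in \cF$ exceeds its minimum by at least $\kappa$ times the squared distance from $f$ to the minimizer. Applying this to the training sets $\cT\cup j$ and $\cT\setminus j$ and adding,
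\[
2\kappa\,\|\hat f(\cT\cup j) - \hat f(\cT\setminus j)\|^2 \le o_j.
\]
For $i \ne j$, let $\Delta_{ij} = \hat t_i|_{T_j=1} - \hat t_i|_{T_j=0}$. This does not depend on $T_i$, and it equals the $i$-th coordinate of $\hat f(\cT\cup j) - \hat f(\cT\setminus j)$ when $T_i = 0$. Hence
\[
\Lambda = \sum_{i \ne j}\E\Delta_{ij}^2 \le \frac{1}{1-p}\sum_j\frac{\E o_j}{2\kappa} = \frac{\Omega_t}{2\kappa p(1-p)}.
\]
The Efron--Stein inequality \cite{EfronStein} gives $v_i \le p(1-p)\sum_{j \ne i}\E\Delta_{ij}^2$, which proves the bound on $\sum_i v_i$. Using (\ref{parts}) for the cross terms,
\[
\E R_t^2 = \frac{\sum_i v_i}{p(1-p)} + \sum_{i \ne j}\E(\Delta_{ij}\Delta_{ji}) \le 2\Lambda.
\]

\section{The Limit Law under Screening} \label{limitproof}

We prove Theorem \ref{limit}. Call a sequence of assignments \textit{typical} if $n/N \to p$ and the empirical distributions of the $t_i$ over $\cT$ and the $c_i$ over $\cC$ converge to those of $t$ and $c$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost every sequence is typical. In Steps 1--3 we fix a typical sequence and take expectations over the covariates. In Step 4 we return to the randomization distribution.

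\textit{Step 1: removing the means.} Let $\tilde t_i$ and $\tilde c_i$ be the parts of the imputations (\ref{screen}) that involve the slopes. Imputing by leave-one-out means alone gives $\hat\tau_{sd}$ when $2 \le n \le N-2$ \cite[Section 4.1]{Wu}. Therefore
\begin{equation}
N(\hat\tau - \hat\tau_{sd}) = -\frac{1-p}{p}\sum_{i \in \cT}\tilde t_i + \frac{p}{1-p}\sum_{i \in \cC}\tilde c_i + \sum_{i \in \cC}\tilde t_i - \sum_{i \in \cT}\tilde c_i. \label{four}
\end{equation}
Each $G_j$ is standard normal. It is a contrast within one arm, so it is independent of the covariate means in both arms. The third sum in (\ref{four}) is $(N-n)\sum_j\hat\beta_j(\bar Z_{\cC,j} - \bar Z_{\cT,j})$, with $\E\hat\beta_j^2 = O(1/N)$. It therefore has mean zero and variance $O(q) = o(N)$. The same is true of the fourth sum.

If nothing is left out, the arm means again give $\hat\tau_{sd}$, the first two sums vanish, and the last two are unchanged. That estimator is thus $\hat\tau_{sd} + o_P(N^{-1/2})$, as claimed.

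\textit{Step 2: a single covariate.} We study the first sum in (\ref{four}). Let $s$, $\bar Y$, $\bar Z$ and $G$ refer to the training set $\cT$ and to one covariate, whose index we suppress. For $i \in \cT$, put
\[
\xi_i = \sqrt{\frac{n}{n-1}}\,(Z_i - \bar Z), \qquad a_i = \sqrt{\frac{n}{n-1}}\;\frac{t_i - \bar Y}{s}, \qquad b_i = \sqrt{1 - a_i^2}.
\]
Then $\xi_i$ is standard normal, $\E(\xi_iG) = a_i$, $\sum_i a_i = 0$, and $\max_i|a_i| = O(N^{-1/2})$. When $i$ is deleted, $s$ becomes $sb_i$ and $G$ becomes $G^{(i)} = (G - a_i\xi_i)/b_i$, which is standard normal and independent of $\xi_i$. The covariate's contribution to $\tilde t_i$ is
\[
\nu\,b_i\,\xi_i\,\eta(G^{(i)}), \qquad\text{where}\quad \nu = \frac{s}{n-1}\sqrt{\frac{n}{n-1}} = O(N^{-1/2}).
\]
This has mean zero and variance $O(1/N)$, so $\E\tilde t_i^{\,2} = O(q/N)$. The same bound holds for $i \in \cC$. This proves that the imputations converge, and hence that $N\hat V$ has a finite limit in probability.

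Let $V = \sum_{i \in \cT}b_i\xi_i\eta(G^{(i)})$, so that $\E V = 0$. The variables $\zeta_i = (\xi_i - a_iG)/b_i$ are standard normal and jointly independent of $G$, and
\[
V = \sum_{i \in \cT}b_i\,(a_iG + b_i\zeta_i)\,\eta(b_iG - a_i\zeta_i).
\]
For $i \ne l$, the correlation of $\zeta_i$ and $\zeta_l$ is $-[(n-1)^{-1} + a_ia_l]/(b_ib_l) = O(1/N)$. Gebelein's inequality \cite{Gebelein} states that functions of two jointly normal variables have absolute correlation at most that of the variables themselves. Thus $\Var(V \mid G)$ is at most a constant times the sum of the conditional variances of its terms, and
\begin{equation}
\E\,\Var(V \mid G) = O(N). \label{condvar}
\end{equation}

We next compute $\E(V \mid G = g)$. Note that $\sum_i|a_i| = O(\sqrt N)$. The terms containing the factor $a_ig$ contribute $O(\sqrt N(1+g^2))$ in total. For the Lipschitz part of $\eta$, we have $\E[\zeta_i\eta_0(b_ig - a_i\zeta_i)] = O(|a_i|)$. For a jump at $\lambda$,
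\[
\E\left[\zeta_i\mathbf{1}\{b_ig - a_i\zeta_i > \lambda\}\right] = -\sign(a_i)\,\phi\!\left(\frac{b_ig - \lambda}{a_i}\right).
\]
Since $1 - b_i \le a_i^2$, replacing $b_i$ by one here and in the factor $b_i^2$ costs $O(|a_i|(1+|g|))$. Together with (\ref{condvar}), these bounds give
\begin{equation}
V = -\sum_k J_k\sum_{i \in \cT}\sign(a_i)\,\phi\!\left(\frac{G - \lambda_k}{a_i}\right) + R, \qquad \E R^2 = O(N). \label{expansion}
\end{equation}
The inner sum has expectation
\[
\sum_{i \in \cT}\frac{a_i}{\sqrt{1+a_i^2}}\,\phi\!\left(\frac{\lambda_k}{\sqrt{1+a_i^2}}\right) = \sum_{i \in \cT}\left[a_i\phi(\lambda_k) + O(|a_i|^3)\right] = O(N^{-1/2}).
\]
Because $\E V = 0$, we also have $\E R = O(N^{-1/2})$.

\textit{Step 3: summing over the covariates.} Define
\[
H_{t,N}(u) = \frac{(1-p)\nu}{p\sqrt N}\sum_{i \in \cT}\sign(a_i)\,\phi\!\left(\frac{u}{\sqrt n\,a_i}\right), \qquad X_j^t = \sum_k J_kH_{t,N}\big(\sqrt n\,(G_j - \lambda_k)\big).
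\]
Define $H_{c,N}$ and $X_j^c$ in the same way from the control arm, with $-p/(1-p)$ in place of $(1-p)/p$, and let $X_j = X_j^t + X_j^c$. The $q$ remainders from (\ref{expansion}) are independent, and they enter $\sqrt N(\hat\tau - \hat\tau_{sd})$ multiplied by $O(1/N)$. Their total has mean $O(qN^{-3/2})$ and variance $O(q/N)$. Hence
\begin{equation}
\sqrt N(\hat\tau - \bar\tau) = \sqrt N(\hat\tau_{sd} - \bar\tau) + \sum_{j=1}^q X_j + o_P(1). \label{rep}
\end{equation}
Given the assignments, the $2q$ variables $X_j^t$ and $X_j^c$ are independent and uniformly bounded, and their means are $O(N^{-3/2})$.

The empirical distribution of the bounded numbers $\sqrt n\,a_i$ converges to that of $w_t$. For $u \ne 0$, the function $\sign(w)\phi(u/w)$ is bounded and continuous in $w$. Therefore $H_{t,N}(u) \to H_t(u)$ for $u \ne 0$, and $|H_{t,N}(u)| \le C\phi(u/C)$ for a constant $C$. Let $F(x)$ be $e^{\mathrm{i}\theta x} - 1$ or $x^2$. We substitute $g = \lambda_k + u/\sqrt n$ in a fixed small neighborhood of each $\lambda_k$. Outside these neighborhoods $X_j^t$ is exponentially small. By dominated convergence, for either arm $a$,
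\begin{equation}
\sqrt N\;\E F(X_j^a) \to \sum_k\frac{\phi(\lambda_k)}{\sqrt{p_a}}\int F\big(J_kH_a(u)\big)\,du. \label{levy}
\end{equation}

If $\eta$ is continuous, then every $X_j$ is zero. If $q/\sqrt N \to \rho \in [0,\infty)$, then (\ref{levy}) shows that the characteristic function of $\sum_j X_j$ converges to
\[
\exp\left\{\sum_{a,k}\frac{\rho\,\phi(\lambda_k)}{\sqrt{p_a}}\int\left(e^{\mathrm{i}\theta J_kH_a(u)} - 1\right)du\right\}.
\]
This is the characteristic function of the Poisson term in (b). That term has variance $\rho\Gamma$, and it has mean zero because $\int H_a$ is proportional to $\E w_a = 0$. If $q/\sqrt N \to \infty$ and $\Gamma > 0$, then (\ref{levy}) gives $\Var(X_j) \sim \Gamma/\sqrt N$, and Lindeberg's theorem gives $(q/\sqrt N)^{-1/2}\sum_j X_j \Rightarrow \mathcal{N}(0,\Gamma)$.

These limits are the same for every typical sequence. The first term of (\ref{rep}) depends only on the assignments and converges in distribution to $\mathcal{N}(0,v)$. The limits in (a)--(c) therefore hold under the joint distribution of the assignments and the covariates.

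\textit{Step 4: holding the covariates fixed.} Let $d_N = 1$ in cases (a) and (b), and $d_N = (q/\sqrt N)^{1/2}$ in case (c). Divide the sum of the first two terms on the right of (\ref{rep}) by $d_N$, and let $\chi_N(\theta)$ be its characteristic function given the covariates. We have shown that $\E\chi_N(\theta) \to \chi(\theta)$, the characteristic function of the stated limit. It remains to show that $\E|\chi_N(\theta)|^2 \to |\chi(\theta)|^2$.

Let $T'$ be an independent assignment, and let $X_j'$ be computed from $T'$ and the same covariates. Almost surely, each arm of $T'$ carries a limiting share $p$ or $1-p$ of the sum of squares $s^2$ of each arm of $T$. By the Cauchy--Schwarz inequality, the correlation between a statistic $G_j$ computed from $T$ and one computed from $T'$ is then bounded away from $\pm1$. Their joint density is thus bounded, so that, given $T$ and $T'$,
\[
\E|X_jX_j'| = O(1/N), \qquad \E|X_j|\,\E|X_j'| = O(1/N).
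\]
Using $|e^{\mathrm{i}x} - 1| \le |x|$, we find that $\E e^{\mathrm{i}\theta(X_j - X_j')/d_N}$ differs from $\E e^{\mathrm{i}\theta X_j/d_N}\,\E e^{-\mathrm{i}\theta X_j'/d_N}$ by $O(1/N)$. Their $q$-th powers differ by $O(q/N) = o(1)$. Averaging over $T$ and $T'$ gives $\E|\chi_N(\theta)|^2 \to |\chi(\theta)|^2$.

Hence $\chi_N(\theta) \to \chi(\theta)$ in probability for every $\theta$. By Markov's inequality, the $o_P(1)$ terms remain negligible given the covariates, and this proves the conditional limits. In case (c) the interval has width $O_P(N^{-1/2})$, while the error has a continuous limit on the larger scale $d_NN^{-1/2}$, so the coverage tends to zero.

\textit{Step 5: when $\Gamma$ is positive.} Let $\mu_+$ and $\mu_-$ be the distributions of $w_a$ and $-w_a$ restricted to $(0,\infty)$. Then $H_a(u)$ is a nonzero multiple of
\[
\int e^{-u^2/(2w^2)}\,d(\mu_+ - \mu_-)(w).
\]
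After the change of variable $w \mapsto 1/(2w^2)$, this is a Laplace transform evaluated at $u^2$. It vanishes identically if and only if $\mu_+ = \mu_-$, that is, if and only if $w_a$ is symmetric. This completes the proof.

\end{document}
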